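\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\PAR}{\mathsf{PAR}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\VA}[1]{\textnormal{\textsc{Vickrey Auction}}$_{#1}$}

\begin{document}

\title{Approximate Privacy with Many Bidders:\\ Tight Bounds for Vickrey Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bidders in an auction would like to disclose no more about their values than the outcome does. Feigenbaum, Jaggard, and Schapira measured the excess by the \emph{privacy-approximation ratio} (PAR). They showed that, for two bidders with uniformly random $k$-bit values, the bisection auction has an average-case PAR linear in $k$. We determine how far this guarantee extends to $n$ bidders. Our results concern deterministic protocols with public messages and uniformly random values, and they hold for both objective and subjective PAR.

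For each fixed $n\geq 3$, the best average-case PAR for the $2^{nd}$-price auction, with unlimited communication, is $\Theta(k^{n-2}/(\log k)^{n-3})$. A linear ratio is thus possible for three bidders and impossible for four. More generally, for any fixed numbers of unit-demand bidders and identical units, we find the optimal PAR up to a constant factor for every communication budget of at least $4n^2k$ bits. The answer involves a product of iterated logarithms: for six bidders, two units, and unlimited communication, it is $\Theta(k^4/(\log k\,\log\log k))$.

We also let $n$ grow, subject to $\log n=o(k)$. For a single item and unlimited communication, the base-$2$ logarithm of the optimal PAR is asymptotic to $(n-2)\log_2(k/n^2)$ if $n=o(\sqrt k)$ and to $\sqrt{k\log_2(n^2/k)}$ if $n=\omega(\sqrt k)$.
\end{abstract}

\newpage

\section{Introduction}\label{sec-intro}

An electronic auction leaves a record of every question that was put to a bidder and of every answer. The record outlives the sale, and whoever holds it can use it in later dealings with the same bidders. One would therefore like to run an auction so that its record says little beyond who won and at what price.

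Feigenbaum, Jaggard, and Schapira~\cite{FJS} made this goal quantitative. Their \emph{privacy-approximation ratio} (PAR) compares the number of inputs that are consistent with the outcome to the number that are consistent with the whole record. For the $2^{nd}$-price auction with two bidders and uniformly random $k$-bit values, they proved that the bisection auction has an average-case objective PAR of $k/2+1$. Among the directions they left open were average-case lower bounds and the treatment of more than two parties. Ada \emph{et al.}~\cite{ACCFKP} supplied the lower bound for two bidders, as a function of the permitted communication.

Two bidders are a special case, because the English auction then gives perfect privacy to anyone willing to wait for it. With three or more bidders no protocol is perfectly private~\cite{BS}, and the English auction discloses the value of every loser. We ask how much privacy must be lost, and we answer with matching lower and upper bounds.

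\subsection{Our Approach}

Suppose that a bicycle is sold in a $2^{nd}$-price auction to one of three bidders whose values lie in $\{0,\ldots,7\}$. Take any protocol, and follow its execution when all three values are $4$. At each step, the bidder who is questioned could have given the other answer. The price would still have been $4$, because the other two bidders are tied there. Each step therefore gives rise to one more transcript with price $4$. The protocol must tell the eight three-way ties apart, which takes at least three questions on average, so the average price has at least four transcripts. With $k$-bit values, it has at least $k+1$. Ties are unlikely, but the average-case PAR is essentially the number of transcripts per outcome, however unlikely each transcript may be.

Now add a fourth bidder. If the speaker leaves a four-way tie \emph{downward}, then the others face a three-bidder auction, which costs about $k$ transcripts per price. If he leaves \emph{upward}, then the price is the maximum of the other values, and a descending auction finds it with a constant number of transcripts per price. The protocol is thus conducting a search in which one answer is $k$ times as expensive as the other. The best such search receives about $k/\log k$ expensive answers, for a total cost of $k^2/\log k$.

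When several units are for sale, the two costs can be much closer. Their ratio can be $\log k$, or $\log\log k$, and so on, and the search saves the logarithm of that ratio. This is the source of the iterated logarithms in our bounds. Our lower bounds show that arbitrary questions about a bidder's value do no better, up to constant factors, than comparisons with a threshold.

\subsection{Our Findings}

Throughout, protocols are deterministic, messages are public, values are independent and uniform in $\{0,\ldots,2^k-1\}$, and logarithms are to base $2$. Each result holds both for \emph{objective} privacy (from an observer such as the auctioneer) and for \emph{subjective} privacy (from the bidders).

Our first result, Theorem~\ref{thm:fixed}, concerns the sale of $r$ identical units to $n$ unit-demand bidders, where $1\leq r<n$ are fixed. Let $a\leq b$ be the numbers $r$ and $n-1-r$ in sorted order. Among protocols that send at most $K$ bits, where $4n^2k\leq K\leq\infty$, the optimal average-case PAR is
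\[
\Theta\!\left(\frac{k^{n-1}}{M_0M_1\cdots M_{a-1}\,M_a^{\,b-a}}\right),
\]
where $M_0=\min\{k,\log(K/k)\}$ and $M_{j+1}=\log(2+M_j)$. For a single item, $n\geq3$, and $K=\infty$, this is $\Theta(k^{n-2}/(\log k)^{n-3})$. Hence no protocol for four or more bidders attains the linear ratio of~\cite{FJS}. At the other end of the range, the $n$-bidder bisection auction is optimal, up to a constant factor, among protocols that send $O(k)$ bits.

Our second result, Theorem~\ref{thm:growing}, concerns a single item, unlimited communication, and a number of bidders that grows with $k$, subject to $\log n=o(k)$. The behavior changes at $n=\Theta(\sqrt k)$, where the optimal PAR is $2^{\Theta(\sqrt k)}$. On both sides of this window we determine the exponent, including its leading constant. With $n=k$ bidders, for example, the optimal PAR is $2^{(1+o(1))\sqrt{k\log k}}$. The lower bound here uses a different, encoding argument, and the upper bound uses a protocol that we call the \emph{challenge auction}.

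\subsection{Related Work: Privacy in Auctions}

\subsubsection{Privacy-Approximation Ratios}

Besides~\cite{FJS}, the closest work is that of Ada \emph{et al.}~\cite{ACCFKP}. They proved the tight bound $\Omega(k/\log(K/k))$ on the average-case PAR of $K$-bit protocols for two bidders. The case $n=2$ of Theorem~\ref{thm:fixed} is therefore due to them. We also borrow from their proof the idea of following the tied inputs through the protocol tree and charging for each split. Our argument charges each split with two smaller auctions of unequal cost, and so it gives bounds that persist when communication is free. The entropy inequality that we use to add up the charges is the standard one for codes with unequal letter costs~\cite{Kra}.

Comi \emph{et al.}~\cite{CDSS} extended PAR to more than two parties. They constructed a three-party function for which every dissection protocol has exponential average-case PAR. Sui and Boutilier~\cite{SB} analyzed particular incremental mechanisms for $2^{nd}$-price auctions and facility location, and they showed that giving up some efficiency improves privacy. We know of no earlier lower bound that grows with $k$ on the average-case PAR of Vickrey auctions with unlimited communication.

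\subsubsection{Perfect and Contextual Privacy}

Kushilevitz~\cite{Kus} characterized the two-party functions that can be computed with perfect privacy. Brandt and Sandholm~\cite{BS} showed that the $1^{st}$-price auction has a perfectly private protocol and that the $2^{nd}$-price auction with more than two bidders does not. Haupt and Hitzig~\cite{HH} and Nakamura and Okamoto~\cite{NO} study \emph{contextual} privacy, which asks whether a protocol separates two values of one bidder that lead to the same outcome. Tying two bidders in order to make a third one irrelevant, as we did above, is a device from this literature (see, \emph{e.g.}, \cite[Lemma~1]{NO}).

\subsection{Paper Outline}

Sections~\ref{sec-model} and~\ref{sec-par} set out the communication model and the ratios. Section~\ref{sec-fixed} treats a fixed number of bidders, and Section~\ref{sec-growing} treats a growing number. We close with variants and open questions in Section~\ref{sec-discussion}.

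\section{The $n$-Party Communication Model}\label{sec-model}

Let $k\geq2$, $N=2^k$, and $V=\{0,\ldots,N-1\}$. Party $i$ holds a value $x_i\in V$.

\begin{definition}[Boxes, protocols]
A \emph{box} is a product $S_1\times\cdots\times S_n$ of nonempty subsets of $V$. A \emph{protocol} on a box $X$ is a finite binary tree whose nodes are labeled by boxes, with $X$ at the root. Each internal node has a \emph{speaker} $i$, and the boxes of its children are obtained by splitting $S_i$ into two nonempty parts. The protocol \emph{computes} $f$ if $f$ is constant on every leaf. Its \emph{communication} is its depth.
\end{definition}

Unless we say otherwise, $X=V^n$. We identify a leaf with its box and with the transcript that leads to it. When we describe a protocol in words, a question whose answer is already determined is skipped. We do not charge for announcing the outcome; doing so would not affect our bounds.

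\begin{obs}[Restriction]\label{obs:restrict}
Let $P$ compute $f$ on $X$, and let $X'\subseteq X$ be a box. Then there is a protocol for $f$ on $X'$, of no greater depth, whose leaves correspond to the leaves of $P$ that meet $X'$. A party whose value is fixed in $X'$ never speaks in it.
\end{obs}

To obtain this protocol, intersect every label with $X'$, delete the empty nodes, and contract the nodes that have one child.

\section{Privacy-Approximation Ratios}\label{sec-par}

Let $P$ compute $f$ on $V^n$. For an input $x$, let $R^I(x)=f^{-1}(f(x))$ be its \emph{ideal region}, and let $R^P(x)$ be the leaf that contains it. Let $R^I_i(x)$ and $R^P_i(x)$ consist of the inputs in these two sets whose $i$th coordinate is $x_i$. The following is the $n$-party form of the definitions in~\cite{FJS}.

\begin{definition}[Average-case PARs]
For $x$ uniform in $V^n$, the \emph{objective PAR} of $P$ and its \emph{PAR with respect to $i$} are
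\[
\PAR^{\rm obj}(P)=E\left[\frac{|R^I(x)|}{|R^P(x)|}\right],\qquad
\PAR_i(P)=E\left[\frac{|R^I_i(x)|}{|R^P_i(x)|}\right].
\]
Its \emph{subjective PAR} is $\PAR^{\rm subj}(P)=\max_i\PAR_i(P)$.
\end{definition}

As in~\cite{FJS}, the denominators cancel if we group the inputs by leaf or, for $\PAR_i$, by leaf and value of $x_i$. Writing $S_i(R)$ for the $i$th side of a leaf $R$, we get
\begin{align}
\PAR^{\rm obj}(P)&=\sum_R\Pr[f(x)=f(R)],\label{eq:obj}\\
\PAR_i(P)&=\sum_R\Pr[f(x)=f(R)\text{ and }x_i\in S_i(R)].\label{eq:subj}
\end{align}

\section{A Fixed Number of Bidders: Bounds on PARs}\label{sec-fixed}

\subsection{Problem Specification}

There are $r$ identical units, with $1\leq r<n$, and each bidder wants one. Vickrey's rule~\cite{Vic} gives the units to the $r$ highest bidders at the highest losing value. The case $r=1$ is the $2^{nd}$-price auction.

\begin{definition}[\VA{n,r,k}]\ \\
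\underline{Input:} $x_1,\ldots,x_n\in V$.\\
\underline{Output:} with the bidders ranked by decreasing value, and ties broken in favor of lower indices, the set $W$ of the first $r$ bidders and the value $p$ of the next one (the \emph{price}).
\end{definition}

For a protocol $P$ for this problem, let $t_P(p)$ be the number of leaves with price $p$. These numbers control both ratios.

\begin{lem}[PARs and transcripts per price]\label{lem:count}
For all $n$, $r$, and $k$, every protocol $P$ for \VA{n,r,k} satisfies
\begin{gather*}
\PAR^{\rm subj}(P)\leq\PAR^{\rm obj}(P)\leq\max_p t_P(p),\\
\PAR^{\rm subj}(P)\geq\frac1{nN}\sum_{p\in V}\left(\frac{N-1-p}{N}\right)^{r}\left(\frac pN\right)^{n-1-r}t_P(p).
\end{gather*}
\end{lem}
\begin{proof}
Each term of~\eqref{eq:subj} is at most the corresponding term of~\eqref{eq:obj}, and the sum in~\eqref{eq:obj} is at most $\sum_p t_P(p)\Pr[\text{the price is }p]$. This gives the first line.

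Let $R$ be a leaf with outcome $(W,p)$. Choose an input in $R$, and let $i$ be the bidder ranked $r+1$ in it. Then $i\notin W$ and $p\in S_i(R)$. The outcome is $(W,p)$ whenever $x_i=p$, the bidders in $W$ have values above $p$, and the rest have values below $p$. So $R$ contributes at least $\frac1N(\frac{N-1-p}{N})^r(\frac pN)^{n-1-r}$ to $\PAR_i(P)$. Sum over the leaves, and use $\sum_i\PAR_i(P)\leq n\,\PAR^{\rm subj}(P)$.
\end{proof}

\subsection{The Optimal PAR}

For the rest of Section~\ref{sec-fixed}, $n$ is fixed. Implied constants may depend on $n$, but they do not depend on $k$ or on the budget $K$, where $4n^2k\leq K\leq\infty$. Set
\[
M_0=\min\{k,\log(K/k)\},\qquad M_{j+1}=\log(2+M_j),
\]
so that $k\geq M_0\geq M_1\geq\cdots\geq2$. For $0\leq a\leq b$, set
\[
\Psi_{a,b}=\Psi_{b,a}=\frac{k^{a+b}}{M_0M_1\cdots M_{a-1}\,M_a^{\,b-a}},
\]
where an empty product is $1$. The denominator has $b$ factors, so $1\leq\Psi_{a,b}\leq k^{a+b}$.

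\begin{thm}[The optimal PAR for a fixed number of bidders]\label{thm:fixed}
Fix $1\leq r<n$, and let $4n^2k\leq K\leq\infty$. Among protocols for \VA{n,r,k} with communication at most $K$, the least average-case objective PAR and the least average-case subjective PAR with respect to the uniform distribution are both $\Theta(\Psi_{r,n-1-r})$.
\end{thm}

We prove the two bounds in the next two subsections. Both proofs work with the price alone. Let $\Sel_{a,b}$ be the function that returns the $(a+1)$st largest of $a+b+1$ values, so that the price is $\Sel_{r,n-1-r}$. Deleting a value that is below the output leaves an instance of $\Sel_{a,b-1}$, and deleting one that is above it leaves an instance of $\Sel_{a-1,b}$. The reflection $x\mapsto N-1-x$ exchanges $\Sel_{a,b}$ and $\Sel_{b,a}$.

\begin{lem}[The costs of the two subproblems]\label{lem:weights}
Let $0\leq a\leq b$ and $1\leq a+b<n$. Put $A=\Psi_{a,b-1}$. Put $\mu=M_a$ if $a<b$, and $\mu=1$ if $a=b$. Then $\Psi_{a,b}=kA/\mu$. If $a\geq1$ and $B=\Psi_{a-1,b}$, then
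\[
1\leq 2^{\mu-1}\leq A/B\leq 2^{n\mu}.
\]
\end{lem}
\begin{proof}
If $a=b$, then $A=B=k^{2a-1}/(M_0\cdots M_{a-1})$, and all of the claims follow. If $a<b$, the identity is immediate from the definition. If moreover $a\geq1$, then $A/B=M_{a-1}^{b-a}/M_a^{b-a-1}$, which lies between $M_{a-1}$ and $M_{a-1}^{b-a}$. Finally, $2^\mu=2+M_{a-1}$ lies between $M_{a-1}$ and $2M_{a-1}$.
\end{proof}

\subsection{A Lower Bound for All Protocols}

\begin{prop}[A lower bound on the number of leaves]\label{prop:lower}
Let $a,b\geq0$, $a+b<n$, and $0<\gamma\leq1$. There are $c>0$ and $k_0$, depending only on $n$ and $\gamma$, for which the following holds. If $k\geq k_0$ and $Q\subseteq V$ has size $s\geq N^\gamma$, then every protocol of depth at most $K$ for $\Sel_{a,b}$ on $Q^{a+b+1}$ has at least $c\,s\,\Psi_{a,b}$ leaves.
\end{prop}
\begin{proof}
We use induction on $a+b$, for all $\gamma$ at once. In this proof, implied constants may depend on $\gamma$, and $k$ is large. Let $T$ be the number of leaves. Every element of $Q$ is an output, so $T\geq s$; this settles the case $a+b=0$. By reflection, we may now assume that $a\leq b$ and $b\geq1$. We use the notation of Lemma~\ref{lem:weights}.

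\medskip\noindent\emph{Forks and side boxes.}
For a node $v$, let $D_v$ be the set of $p\in Q$ for which the tied input $(p,\ldots,p)$ reaches $v$, and let $s_v=|D_v|$. Thus $D_v$ is the intersection of the sides of the box at $v$, and $s_v\leq1$ if $v$ is a leaf. Call an internal node $v$ a \emph{fork} if its children divide $D_v$ into two nonempty parts. Let $D'_v$ be the part that contains $\min D_v$, let $D''_v$ be the other part, and let $s'_v$ and $s''_v$ be their sizes. We attach the following \emph{side boxes} to a fork.
\begin{itemize}
\item In the first, the speaker has the value $\min D_v$, and all other parties range over $D''_v$. This box lies in the child that receives $D'_v$. The function on it is $\Sel_{a,b-1}$ of the other parties' values, and its outputs are the elements of $D''_v$.
\item The second is defined only if $a\geq1$. Fix $q\in D''_v$, and choose a set $D\subseteq D'_v$ of size at least $s'_v/2$ that lies entirely above $q$ or entirely below $q$. The speaker has the value $q$, and all other parties range over $D$. This box lies in the child that receives $D''_v$. The function on it is $\Sel_{a,b-1}$ or $\Sel_{a-1,b}$, respectively, and its outputs are the elements of $D$.
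\end{itemize}

No leaf meets two side boxes. Indeed, suppose that a leaf with output $p$ meets a side box of $v$. The leaf then lies under one child of $v$, while $(p,\ldots,p)$ goes to the other. So $v$ is the node at which the path to the leaf departs from the path of $(p,\ldots,p)$. The leaf therefore determines $v$, and the two side boxes of $v$ lie in different children.

Let $Z$ be the sum of $s_v$ over all forks. Each tied input passes through at most $K$ forks, and each side box meets at least one leaf for each of its outputs. Hence
\begin{equation}\label{eq:Z}
Z\leq Ks,\qquad\text{and}\qquad Z\leq 2T\ \text{ if }a\geq1.
\end{equation}
Let $\mathcal F$ be the set of forks with $s'_v,s''_v\geq s^{1/4}$. In a side box of such a fork, the parties other than the speaker range over a set of size at least $s^{1/4}/2\geq N^{\gamma/5}$. By Observation~\ref{obs:restrict} and the induction hypothesis for $\gamma/5$, the first side box meets $\Omega(s''_vA)$ leaves. Because $A\geq B$, the second meets $\Omega(s'_vB)$ leaves. Therefore
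\begin{equation}\label{eq:F}
\sum_{v\in\mathcal F}s''_v=O(T/A),\qquad\text{and}\qquad\sum_{v\in\mathcal F}s'_v=O(T/B)\ \text{ if }a\geq1.
\end{equation}

\medskip\noindent\emph{Separating the ties.}
For a fork $v$, let
\[
E_v=s_v\log s_v-s'_v\log s'_v-s''_v\log s''_v
=s'_v\log\frac{s_v}{s'_v}+s''_v\log\frac{s_v}{s''_v}.
\]
The sum of $E_v$ over the forks with $s_v\geq\sqrt s$ telescopes to $s\log s-\sum_u s_u\log s_u$. Here $u$ ranges over the first nodes on the paths of the tied inputs at which $s_u<\sqrt s$. The sets $D_u$ partition $Q$, so the sum is at least $\frac12s\log s$.

We bound its terms in two ways. For any $\rho>0$, Gibbs' inequality (entropy is at most cross-entropy), with the probabilities $\frac1{1+\rho}$ and $\frac\rho{1+\rho}$, gives
\[
E_v\leq s''_v\log(1+\rho)+s'_v\log(1+1/\rho)\leq s''_v\log(1+\rho)+2s'_v/\rho.
\]
If $s_v\geq\sqrt s$ and $v\notin\mathcal F$, then the smaller part has size $\sigma<s^{1/4}$, and
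\[
E_v=\sigma\log\frac{s_v}\sigma+(s_v-\sigma)\log\Bigl(1+\frac\sigma{s_v-\sigma}\Bigr)
\leq(k+2)\sigma\leq(k+2)s^{-1/4}s_v.
\]
Together, these yield
\begin{equation}\label{eq:main}
\frac{s\log s}2\leq\log(1+\rho)\sum_{v\in\mathcal F}s''_v+\frac2\rho\sum_{v\in\mathcal F}s'_v+(k+2)s^{-1/4}Z.
\end{equation}
Recall that $\log s\geq\gamma k$. There are three cases.
\begin{itemize}
\item {\bf Case I: $a\geq1$.} Take $\rho=A/B$. By Lemma~\ref{lem:weights} and~\eqref{eq:F}, the first term on the right of~\eqref{eq:main} is $O(\mu T/A)$, and the second is $O(T/A)$. By~\eqref{eq:Z}, the third is at most $2(k+2)N^{-\gamma/4}T$, which is $O(T/A)$ because $A\leq k^n$. Thus $T=\Omega(skA/\mu)=\Omega(s\Psi_{a,b})$.

\item {\bf Case II: $a=0$ and $K\leq s^{1/8}$.} Here $\mu=M_0=\log(K/k)$. Take $\rho=16K/\log s$, so that $\log(1+\rho)=O(\mu)$. Because $Z\leq Ks$, the second term of~\eqref{eq:main} is at most $\frac18s\log s$, and the third is at most $(k+2)s^{7/8}\leq\frac18s\log s$. The first is $O(\mu T/A)$, and again $T=\Omega(skA/\mu)$.

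\item {\bf Case III: $a=0$ and $K>s^{1/8}$.} Here $M_0=\Omega(k)$, so $\Psi_{0,b}=(k/M_0)^b=O(1)$, and the bound $T\geq s$ suffices.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Every PAR is at least $1$, and $\Psi_{r,n-1-r}\leq k^{n-1}$, so we may assume that $k$ is large. Let $Q=\{N/4,\ldots,3N/4-1\}$, and restrict the given protocol $P$ to $Q^n$. Every leaf that meets $Q^n$ has its price in $Q$. Proposition~\ref{prop:lower} with $\gamma=1/2$ therefore gives $\sum_{p\in Q}t_P(p)=\Omega(N\Psi_{r,n-1-r})$. For $p\in Q$, both $p$ and $N-1-p$ are at least $N/4$. Now apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{A Matching Protocol}

The protocol searches for the price as if all of the values were equal. As soon as the bidders disagree, it dismisses one of them and starts again, with a search suited to the smaller problem.

\begin{prop}[Few transcripts for every output]\label{prop:upper}
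If $a,b\geq0$ and $a+b<n$, then $\Sel_{a,b}$ has a protocol on $V^{a+b+1}$ with communication at most $(a+b+1)K/(2n)$ and with $O(\Psi_{a,b})$ leaves for each output.
\end{prop}
\begin{proof}
We use induction on $a+b$. If $a+b=0$, the only party reveals his value by binary search, using $k\leq K/(2n)$ bits. Otherwise, assume by reflection that $a\leq b$, and use the notation of Lemma~\ref{lem:weights}. Let
\[
\delta=\max\{1,\lfloor\mu-\log(2n^2)\rfloor\},\qquad h=\lceil k/\delta\rceil.
\]
Then $\delta\leq\mu\leq k$ and $\delta=\Omega(\mu)$, so $h=O(k/\mu)$. Also $2^\delta\leq K/(2n^2k)$, because $\mu\leq\log(K/k)$ and $K\geq4n^2k$.

Consider the following search for one unknown number, written with $h$ digits in base $2^\delta$. Find the digits starting from the most significant. To find the next digit, try its possible values in decreasing order, each time asking whether the number is at least the smallest number with the resulting prefix, and stop at the first ``yes.'' This search asks at most $h2^\delta$ questions, and exactly $h$ of them are answered ``yes.''

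The protocol puts each question of the search to all of the parties, and it continues as long as they are unanimous. If they always are, then their common value is known. Otherwise, let $\theta$ be the threshold in the first question on which they disagree.
\begin{itemize}
\item If at least $a+1$ parties say ``yes,'' then the output is at least $\theta$. Dismiss the first party who said ``no,'' and run the protocol for $\Sel_{a,b-1}$ among the others.
\item If at most $a$ parties say ``yes'' (which requires $a\geq1$), then the output is less than $\theta$. Dismiss the first party who said ``yes,'' and run the protocol for $\Sel_{a-1,b}$ among the others.
\end{itemize}
At most $nh2^\delta\leq K/(2n)$ bits are sent before the recursive call, which gives the bound on communication.

Fix an output $p$. Some party holds the value $p$, so the questions asked up to and including the first disagreement are those of the search for $p$. Apart from the unanimous one, a transcript with output $p$ is determined by the position of the disagreement, the answers given there, and a transcript of the recursive call with output $p$. The call is to $\Sel_{a,b-1}$ at the $h$ positions where $p\geq\theta$ and to $\Sel_{a-1,b}$ at the others. The number of transcripts is therefore at most
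\[
1+2^n\bigl(h\cdot O(A)+h2^\delta\cdot O(B)\bigr),
\]
where the last term is absent if $a=0$. By Lemma~\ref{lem:weights}, $2^\delta B\leq2A$. The total is thus $O(hA)=O(kA/\mu)=O(\Psi_{a,b})$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Find the price $p$ by Proposition~\ref{prop:upper}. Then ask each bidder whether his value is below, equal to, or above $p$; the answers determine $W$. The communication is at most $K/2+2n\leq K$, and the last step multiplies the number of leaves for each price by at most $3^n$. Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{rem}[The bisection auction]\label{rem:bisection}
In the $n$-bidder form of the bisection auction~\cite{GHMV}, the price is found one bit at a time. Each bidder announces the bits of his value until one of them differs from the corresponding bit of the price. This takes at most $nk$ bits. A transcript with a given price is determined by the round, if any, in which each bidder departs, and some bidder never departs. So there are at most $n(k+1)^{n-1}$ such transcripts, and both PARs are $O(k^{n-1})$. If $K=O(k)$, then every $M_j$ is bounded, and Theorem~\ref{thm:fixed} shows that no protocol does better by more than a constant factor.
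\end{rem}

Table~\ref{tab:fixed} lists some cases of the theorem.

\begin{table}[htp]
\begin{center}\small
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
Bidders & Units & $K=4n^2k$ & $K=k^2$ & $K=\infty$\\ \hline
$2$ & $1$ & $k$ & $k/\log k$ & $1$\\ \hline
$3$ & $1$ & $k^2$ & $k^2/\log k$ & $k$\\ \hline
$n\geq4$ & $1$ & $k^{n-1}$ & $\dfrac{k^{n-1}}{\log k\,(\log\log k)^{n-3}}$ & $\dfrac{k^{n-2}}{(\log k)^{n-3}}$\\ \hline
$5$ & $2$ & $k^4$ & $\dfrac{k^4}{\log k\,\log\log k}$ & $\dfrac{k^3}{\log k}$\\ \hline
$6$ & $2$ & $k^5$ & $\dfrac{k^5}{\log k\,\log\log k\,\log\log\log k}$ & $\dfrac{k^4}{\log k\,\log\log k}$\\ \hline
\end{tabular}
\end{center}
\caption{Optimal average-case PARs under the uniform distribution, up to constant factors. The first row was known~\cite{FJS,ACCFKP}.}\label{tab:fixed}
\end{table}

\section{A Growing Number of Bidders: Bounds on PARs}\label{sec-growing}

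\subsection{Problem Specification}

The constants in Theorem~\ref{thm:fixed} depend on $n$, so that theorem says nothing when $n$ grows with $k$. We now treat this case for the $2^{nd}$-price auction, with no limit on communication.

\begin{thm}[The optimal PAR for a growing number of bidders]\label{thm:growing}
Let $k\to\infty$, and let $n=n(k)\geq3$ satisfy $\log n=o(k)$. Let $\alpha$ be the least average-case objective PAR, or the least average-case subjective PAR, of a protocol for \VA{n,1,k} with respect to the uniform distribution.
\begin{itemize}
\item[(a)] If $n=o(\sqrt k)$, then $\log\alpha=(1+o(1))\,(n-2)\log(k/n^2)$.
\item[(b)] If $n=\Theta(\sqrt k)$, then $\log\alpha=\Theta(\sqrt k)$.
\item[(c)] If $n=\omega(\sqrt k)$, then $\log\alpha=(1+o(1))\sqrt{k\log(n^2/k)}$.
\end{itemize}
\end{thm}

We first prove a lower bound and an upper bound that are explicit in $n$ and $k$. We choose their parameters in Section~\ref{ssec:params}.

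\subsection{A Lower Bound for All Protocols}

A price that has few transcripts turns out to have a short description, and so there cannot be many such prices.

\begin{lem}[Few prices have few transcripts]\label{lem:encode}
Let $n\geq3$ and $y>0$, and put $\ell=(n-2)y$ and $\lambda=-\log(1-2^{-y})$. In any protocol $P$ for \VA{n,1,k}, at most $2^{\ell+\ell^2/(2\lambda)}$ prices $p$ satisfy $t_P(p)<2^\ell$.
\end{lem}
\begin{proof}
The \emph{low child} of an internal node is the one that receives the least element of the speaker's current set. The other is the \emph{high child}. These names do not depend on any price.

Fix $p$ with $t_P(p)<2^\ell$, and let $w(v)$ be the number of leaves with price $p$ in the subtree rooted at $v$. A bidder is a \emph{contender} at $v$ if his set at $v$ contains $p$. Call $v$ \emph{good} if it has at least two contenders and every bidder's set contains an element that is at most $p$. A good node contains an input with price $p$, so it has $w(v)\geq1$.

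We walk down from the root by the following rule. At $v$, move to the high child $v^+$ if the speaker's set at $v^+$ contains $p$ and $w(v^+)\leq2^{-\lambda}w(v)$. Otherwise, move to the low child $v^-$.

Both kinds of move leave an element that is at most $p$ in every set. A high move loses no contender. A low move loses a contender only if $p$ goes to the high child, and in that case
\[
w(v^-)=w(v)-w(v^+)<(1-2^{-\lambda})w(v)=2^{-y}w(v).
\]
The root has $n$ contenders. If the walk ever lost $n-2$ of them, it would at that moment be at a good node with $w<2^{\ell-(n-2)y}=1$, which is impossible. So every node of the walk is good and has at least three contenders. In particular, the walk ends at a leaf with price $p$.

Moreover, every move decreases $w$ by at least $1$. To see this, give the value $p$ to two contenders other than the speaker, and give values at most $p$ to the remaining bidders other than the speaker. The price is then $p$ whatever the speaker's value is. Hence both children have $w\geq1$.

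Suppose that the walk makes $u$ high moves. For $0\leq j<u$, let $d_j\geq1$ be the number of moves after the $j$th high move, up to and including the next high move; for $j=0$, count from the root. For $j\geq u$, let $d_j=0$. The sequence $(d_j)_{j\geq0}$ determines the walk up to its last high move, after which the walk makes low moves until it reaches a leaf. The sequence therefore determines the leaf, and hence $p$.

After $j$ high moves, we have $w<2^{\ell-j\lambda}$. Because $w$ falls with each move and remains positive, $d_j+1\leq2^{\ell-j\lambda}$ for $j<u$. Thus, for every $j$, the nonnegative integer $d_j$ has at most $2^{\max\{0,\ell-j\lambda\}}$ possible values as $p$ varies. The logarithm of the number of possible sequences is at most
\[
\sum_{j\geq0}\max\{0,\ell-j\lambda\}\leq\ell+\int_0^{\ell/\lambda}(\ell-\tau\lambda)\,d\tau=\ell+\frac{\ell^2}{2\lambda}.\qedhere
\]
\end{proof}

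\begin{cor}[An explicit lower bound on PAR]\label{cor:lower}
With $y$, $\ell$, and $\lambda$ as in Lemma~\ref{lem:encode}, suppose that
\begin{equation}\label{eq:cond}
\ell+\frac{\ell^2}{2\lambda}\leq k-\log n-4.
\end{equation}
Then both PARs of every protocol for \VA{n,1,k} are at least $2^\ell/(256n^3)$.
\end{cor}
\begin{proof}
Condition~\eqref{eq:cond} implies that $N\geq16n$. Let $\sigma=\lfloor N/(4n)\rfloor\geq N/(8n)$, and consider the $\sigma$ prices from $N-2\sigma$ to $N-\sigma-1$. Each of them satisfies
\[
\frac{N-1-p}{N}\left(\frac pN\right)^{n-2}\geq\frac1{8n}\left(1-\frac1{2n}\right)^{n}\geq\frac1{16n}.
\]
By Lemma~\ref{lem:encode}, at most $N/(16n)$ of them have fewer than $2^\ell$ leaves, so at least $N/(16n)$ of them have at least $2^\ell$ leaves. Now apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{Challenge Auctions}

The protocol of Proposition~\ref{prop:upper} questions every bidder at each threshold, and its bound pays a factor of $2^n$ for the pattern of answers. When $n$ is large, it is better to stop at the first ``yes.''

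Choose positive integers $k_1,\ldots,k_h$ whose sum is at least $k$, and pad the values with leading zeros to $k_1+\cdots+k_h$ bits. A \emph{level-$j$ block} is an interval that consists of all numbers with a given prefix of length $k_1+\cdots+k_j$. Thus there is one level-$0$ block, and the level-$h$ blocks are single numbers.

The \textsc{Challenge Auction} maintains a block $I$ and a bidder called the \emph{leader}. Each other bidder is either a \emph{challenger} or \emph{retired}. Initially, $I$ is the level-$0$ block, bidder $1$ leads, and nobody is retired. Stage $j$, for $j=1,\ldots,h$, runs as follows.
\begin{enumerate}
\item Go through the level-$j$ blocks $I'\subseteq I$ from highest to lowest. For each one, ask the challengers, in order of index, whether their values are at least $\min I'$. Stop at the first ``yes.'' If there is none, go to the closing phase.
\item Suppose that challenger $c$ said ``yes'' for $I'$. Retire the challengers who said ``no'' for this same block. Ask the leader whether his value exceeds $\max I'$. If it does, go to the closing phase.
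\item Otherwise, make $c$ the leader, make the old leader a challenger, and set $I=I'$. If $j=h$, go to the closing phase.
\end{enumerate}
The \emph{closing phase} is a descending auction among the $n-1$ bidders other than the leader. For $p=N-1,N-2,\ldots$, ask them in order of index whether their values are at least $p$, and stop at the first ``yes.''

\begin{prop}[Transcripts of the challenge auction]\label{prop:challenge}
This protocol $P$ computes \VA{n,1,k}, and every price $p$ satisfies
\[
t_P(p)\leq2n\sum_{j=1}^h2^{k_j}\binom{n-2+j}{j}.
\]
\end{prop}
\begin{proof}
At the start of each stage, the leader's value is at least $\min I$, every other value is at most $\max I$, and every retired bidder's value is less than $\min I$. This is true initially. When Step~2 is reached, either $I'$ is the highest block in $I$ or all challengers have refused the block just above $I'$. In both cases, every value other than the leader's is at most $\max I'$. It follows that Step~3 restores the three conditions.

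If the closing phase is entered from Step~1 or Step~2, then the leader's value is strictly the largest, and he wins. If it is entered from Step~3, then $I$ is a single number, which is both the leader's value and the largest value. In every case, the closing phase finds the price and the first bidder other than the leader who holds that value. This also resolves a possible tie with the leader in the last case. So the protocol is correct.

Consider a transcript with price $p$. Let $j$ be the last stage in which a challenger says ``yes''; there is one, because the lowest threshold in stage $1$ is $0$. Let $I_0\supset I_1\supset\cdots\supset I_j$ be the level-$0$ block and the accepted blocks. In stage $j$, two bidders have values at least $\min I_{j-1}$, and at most one has a value above $\max I_{j-1}$. Hence $p\in I_{j-1}$, and $p$ determines $I_1,\ldots,I_{j-1}$.

Given $p$ and $j$, the transcript is determined by four further items: the block $I_j$; the numbers of bidders retired in stages $1,\ldots,j$; the leader's answer in stage $j$; and the bidder who ends the closing phase. There are $2^{k_j}$ choices for the first. The numbers in the second have sum at most $n-2$, so there are at most $\binom{n-2+j}{j}$ choices for them. There are at most $2n$ choices for the last two items together.
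\end{proof}

\subsection{Matching the Bounds}\label{ssec:params}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
Lower bounds will come from Corollary~\ref{cor:lower}, and upper bounds from Proposition~\ref{prop:challenge} and Lemma~\ref{lem:count}. The right side of~\eqref{eq:cond} is $(1-o(1))k$. We use the elementary inequalities
\begin{equation}\label{eq:lambda}
\lambda\geq2^{-y}\qquad\text{and}\qquad\lambda\geq\log(1/y).
\end{equation}
Fix $\epsilon\in(0,1)$, and write $z=k/n^2$.

For the upper bounds in (a) and (b), take $h=\lceil k/n\rceil$ and $k_j=n$ for all $j$. Because
\[
\sum_{j=0}^h\binom{n-2+j}{j}=\binom{n-1+h}{n-1}\leq\left(e\Bigl(1+\frac h{n-1}\Bigr)\right)^{n-1},
\]
we obtain, with an absolute implied constant,
\begin{equation}\label{eq:small}
\log\alpha\leq(n-1)\log(1+z)+O(n).
\end{equation}

\medskip\noindent{\bf Part (a).} Here $z\to\infty$. Take $y=(1-\epsilon)\log z$. Then $\ell\leq n\log z=o(k)$, and~\eqref{eq:lambda} gives
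\[
\ell^2/(2\lambda)\leq n^2y^22^y=ky^2z^{-\epsilon}=o(k).
\]
So~\eqref{eq:cond} holds for large $k$, and $\log\alpha\geq(1-\epsilon)(n-2)\log z-3\log n-8$. The last two terms are $o((n-2)\log z)$, and $\epsilon$ is arbitrary.

For the upper bound, by passing to subsequences we may assume that $n\to\infty$ or that $n$ is constant. In the first case, use~\eqref{eq:small}. In the second, Theorem~\ref{thm:fixed} gives $\alpha=O(k^{n-2})$.

\medskip\noindent{\bf Part (b).} The upper bound is~\eqref{eq:small}. For the lower bound, let $y>0$ be a constant so small that $n^2y^22^y\leq k/2$ for large $k$. Then $\ell=\Theta(\sqrt k)$, and~\eqref{eq:cond} holds for large $k$.

\medskip\noindent{\bf Part (c).} Let $\Lambda=\log(n/\sqrt k)$. The claim is that $\log\alpha=(1+o(1))\sqrt{2k\Lambda}$. We have $\Lambda\to\infty$ and $\Lambda=o(k)$, so $\sqrt k$, $\Lambda$, and $\log n$ are all $o(\sqrt{k\Lambda})$.

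For the lower bound, choose $y$ so that $\ell=(1-\epsilon)\sqrt{2k\Lambda}$, which is $o(k)$. By~\eqref{eq:lambda},
\[
\lambda\geq\log\frac{n-2}\ell\geq\Lambda-\tfrac12\log\Lambda-O(1)=(1-o(1))\Lambda.
\]
Hence $\ell^2/(2\lambda)\leq((1-\epsilon)^2+o(1))k$, and~\eqref{eq:cond} holds for large $k$. This gives $\log\alpha\geq(1-\epsilon-o(1))\sqrt{2k\Lambda}$.

For the upper bound, let the early stages resolve more bits than the late ones:
\[
h=\left\lceil\sqrt{2k/\Lambda}\,\right\rceil,\qquad k_j=\lceil\Lambda(h+1-j)\rceil.
\]
Then $\sum_jk_j\geq\Lambda h^2/2\geq k$. For large $k$ we have $h\leq n$, and so, for $j\leq h$,
\[
\binom{n-2+j}{j}\leq\frac{(2n)^j}{j!}=2^{\Lambda j}\,\frac{(2\sqrt k)^j}{j!}\leq2^{\Lambda j}e^{2\sqrt k}.
\]
Each term of the sum in Proposition~\ref{prop:challenge} is therefore at most $2^{\Lambda(h+1)+1}e^{2\sqrt k}$. It follows that $\log\alpha\leq\sqrt{2k\Lambda}+O(\sqrt k+\log n)$.
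\end{proof}

\section{Discussion and Future Directions}\label{sec-discussion}

\subsection{Variants of the Problem}

\textbf{Order statistics.}\ \ The proof of Lemma~\ref{lem:count} remains valid if the output is the price alone, with $W$ taken to be the first $r$ bidders in the chosen input. Theorem~\ref{thm:fixed} therefore holds for $\Sel_{r,n-1-r}$ as well. In particular, it gives the optimal PAR for locating a facility at the median of a fixed odd number $n\geq3$ of uniformly random positions.

\medskip\noindent
\textbf{Probability mass.}\ \ One can measure regions by their probability in place of their cardinality~\cite{FJS,ACCFKP}. The two definitions agree for the uniform distribution. Under the probability-mass definition, the objective PAR is at most the sum in~\eqref{eq:obj} for any distribution. Our protocols bound $t_P(p)$ for every $p$, so their objective guarantees hold for all distributions in that sense.

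\medskip\noindent
\textbf{Incentives.}\ \ If one bidder deviates while the others answer truthfully, the protocol ends in a leaf that contains the others' values together with some value for him. Because Vickrey's rule is strategyproof, he gains nothing. Truthful answering is thus an ex-post Nash equilibrium in all of our protocols.

\subsection{Open Questions}

\begin{itemize}
\item If $n/\sqrt k$ tends to a positive constant, does $(\log\alpha)/\sqrt k$ converge, and to what limit?

\item The closing phase of the challenge auction can take exponentially many steps. What is the optimal PAR when $n$ grows and the communication is polynomial in $n$ and $k$? What if the number of units grows too?

\item Our lower bounds on subjective PAR assume that every bidder sees the whole transcript. How small can this ratio be if each bidder sees only his own exchange with the auctioneer and the outcome?

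\item We have used the cardinality-based ratios of~\cite{FJS} only with the uniform distribution. For which other distributions of independent values do the same bounds hold?
\end{itemize}

\end{document}
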